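# Biorder-based Belief Revision in Arbitrary Fragments of Compact Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief revision can be modelled by ordering the possible worlds and keeping the best models of the input. Booth and Varzinczak recently characterised the operators that arise when the ordering is a *biorder*. They assume finitely many propositional atoms, with every sentence admissible as an input. We remove both assumptions. In every fragment of a compact logic, such as Horn logic or a fragment of first-order logic, biorder-based revision is characterised by three basic postulates and one scheme, which we call *Covering*. We also characterise revision by interval orders, $z$-transitive biorders and transitive biorders, under a limit assumption that is automatic in the finite case. We then ask when finitely many postulates suffice for biorders. Consider propositional fragments over infinitely many atoms that contain the literals and are closed under conjunction, renaming and substitution of constants. For these we prove a dichotomy. If the fragment expresses both $p\leftrightarrow q$ and $p\leftrightarrow\neg q$, the third instance of Covering is enough. Otherwise no set of postulates of bounded arity is. Finally, we give a non-compact logic in which no countable set of Borel postulates characterises these operators.

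## 1 Introduction and Motivation

A representation theorem for belief revision links rationality postulates to a way of ranking possible worlds. In the AGM tradition (Alchourrón, Gärdenfors, and Makinson 1985) the ranking is a total preorder. Booth and Varzinczak (2026) replace it with a *biorder*, in which each world has a lower and an upper rank, and the lower may exceed the upper. This lets an input destabilise an agent even though a more specific input would not. Their main theorem characterises the resulting *biorder-based* (BOB) operators by seven postulates.

That theorem concerns a full propositional language over finitely many atoms, and its two substantial postulates describe revision by a disjunction. Many formalisms in knowledge representation have infinitely many worlds, and many lack disjunction. An agent that communicates in Horn clauses can be told "the train is late", or "the road is closed", but not that one of the two is the case. The disjunctive postulates then leave this pair of inputs unconstrained. For total preorders this difficulty has been resolved (Delgrande, Peppas, and Woltran 2018; Falakh, Rudolph, and Sauerwald 2021). As far as we know, for biorders it has not.

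In this paper we characterise BOB revision for *any* set of inputs drawn from a compact logic. The idea is to move the disjunction out of the input and into a side condition, which says that some inputs are covered by others. The outcome is a postulate scheme, and the theorem of Booth and Varzinczak is a special case. We also show that in general the scheme cannot be replaced by a finite list, and that compactness cannot be dropped.

Section 2 fixes notation. Section 3 gives the representation theorem, its counterparts for three subclasses of biorders, and the result on compactness. Section 4 determines, for a broad family of propositional fragments, exactly when finitely many postulates suffice. Section 5 treats non-prioritised revision, and Section 6 discusses related work. The proofs are collected in the Appendix.

## 2 Formal Preliminaries and Conventions

### 2.1 Logics and Fragments

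A *logic* consists of a language $\mathcal L$ with the Boolean connectives and a set $\Omega$ of *worlds*. Each sentence $\alpha$ has a set of models $[\![\alpha]\!]\subseteq\Omega$, and the connectives behave classically. Models of sets of sentences, entailment $\models$ and the consequence operator $Cn$ are defined as usual. We write $X+\alpha$ for $Cn(X\cup\{\alpha\})$.

Except in Section 3.3, the logic is *compact*: every cover of a set $[\![\alpha]\!]$ by sets of the form $[\![\beta]\!]$ has a finite subcover. Examples are propositional logic over any set of atoms, first-order logic with complete theories as worlds, and every logic with finitely many worlds.

A *fragment* is any set $\mathcal F\subseteq\mathcal L$ containing $\top$. Its members are the *inputs*. No closure conditions are imposed, so $\mathcal F$ may consist of the Horn sentences, the sentences of a description logic, or just those inputs on which an agent has been observed.

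### 2.2 Biorders

For a relation $\preceq$ on worlds and a set $A$ of worlds, let
$$\mathrm{opt}(A,\preceq)=\{v\in A\mid v\preceq u\text{ for all }u\in A\}.$$
The *up-set* of $v$ is ${\uparrow}v=\{u\mid v\preceq u\}$, and *down-sets* are defined dually. The relation is a *biorder* if its up-sets are nested. This is the Ferrers condition, and it is equivalent to the down-sets being nested. Any two *rank functions* $L,U$ into a linear order give a biorder, by putting $v\preceq u$ iff $L(v)\le U(u)$.

A world $z$ is *dissonant* if $z\not\preceq z$. An *interval order* is a biorder without dissonant worlds. A biorder is *$z$-transitive* if $u\preceq v\preceq z$ implies $u\preceq z$ whenever $z$ is dissonant. Interval orders and transitive biorders are $z$-transitive.

Booth and Varzinczak use the least upper rank among the models of an input. With infinitely many worlds its existence is a limit assumption, which we make explicit.

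**Definition 1 (Grounded Biorder).** A **pivot** of $A$ is a world $z\in A$ such that every up-set containing $z$ includes $A$. A biorder is **grounded** if $[\![\alpha]\!]$ has a pivot for every consistent input $\alpha$.

If $z$ is a pivot of $A$, then $\mathrm{opt}(A,\preceq)=\{v\in A\mid v\preceq z\}$. When there are finitely many up-sets, every non-empty $A$ has a pivot: take a member of $A$ outside the largest up-set that does not include $A$, or any member if there is no such up-set.

### 2.3 Belief Revision

No postulate below relates two prior belief sets, so we fix a consistent set $K=Cn(K)$. An *operator* on $\mathcal F$ assigns a set $K\bullet\alpha\subseteq\mathcal L$ to each input $\alpha$. The *basic postulates* are:

- **P0** $K\bullet\top=K$ (Tautology)
- **P1** $K\bullet\alpha=Cn(K\bullet\alpha)$ (Closure)
- **P2** $\alpha\in K\bullet\alpha$ (Success)

We call $\alpha$ *stable* if $K\bullet\alpha$ is consistent, and *destabilising* otherwise. The *Consistency* postulate says that every consistent input is stable.

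**Definition 2 (BOB Revision on a Fragment).** An operator is a **BOB revision operator** if it satisfies Closure and there is a biorder $\preceq$ on $\Omega$ with $\mathrm{opt}(\Omega,\preceq)=[\![K]\!]$ and
$$[\![K\bullet\alpha]\!]=\mathrm{opt}([\![\alpha]\!],\preceq)\quad\text{for all }\alpha\in\mathcal F.$$
It is an **IOB**, **ZTBOB** or **TBOB** revision operator if $\preceq$ can be chosen grounded and, respectively, an interval order, $z$-transitive or transitive.

With finitely many atoms and $\mathcal F=\mathcal L$, these are the four classes of Booth and Varzinczak. Their main result uses four further postulates:

- $K\bullet\alpha\subseteq K+\alpha$ (Inclusion)
- If $\alpha\equiv\beta$, then $K\bullet\alpha=K\bullet\beta$ (Extensionality)
- $K\bullet\alpha\cap K\bullet\beta\subseteq K\bullet(\alpha\vee\beta)$ (Disjunctive Overlap)
- $K\bullet(\alpha\vee\beta)\subseteq K\bullet\alpha\cup K\bullet\beta$ (Disjunctive Rationality)

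**Theorem 1 (Booth and Varzinczak 2026, Theorem 3).** *Let $\mathcal L$ be propositional over finitely many atoms, and let $\mathcal F=\mathcal L$. An operator is a BOB revision operator iff it satisfies the basic postulates and the four postulates above.*

## 3 Biorder-based Revision in Fragments

### 3.1 BOB Revision

The inclusion $K\bullet\alpha\subseteq(K\bullet\beta)+\alpha$ says that every $\alpha$-world kept on receiving $\beta$ is also kept on receiving $\alpha$. When it fails, $\alpha$ sets a stricter standard than $\beta$. In a biorder the standard comes from the upper ranks of the input's models, so an input cannot be stricter than all the members of a finite family that covers it. This suggests the following postulate, for each $n\ge1$ and all inputs $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$:

- **C$_n$** If $\alpha_j\models\beta_1\vee\dots\vee\beta_n$ for every $j$, then $K\bullet\alpha_i\subseteq(K\bullet\beta_i)+\alpha_i$ for some $i$ (Covering)

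The disjunction need not be an input. Repetitions are allowed, so C$_{n+1}$ implies C$_n$. By *Covering* we mean all the C$_n$. Our main result is the following.

**Theorem 2.** *Let $\mathcal F$ be a fragment of a compact logic. An operator on $\mathcal F$ is a BOB revision operator iff it satisfies the basic postulates and Covering. The biorder can be chosen grounded and, if $\mathcal L$ is countable, given by real-valued rank functions.*

Completeness is proved in two steps. For finitely many inputs, Covering supplies a world that can safely take the least upper rank. We remove the inputs it satisfies and repeat. We then take a limit of these finite biorders. The limit is taken on sentences rather than on worlds, which ensures that the optimal worlds are exactly the models of the revised belief set.

When all sentences are inputs, the scheme reduces to the earlier postulates.

**Corollary 1.** *The equivalence in Theorem 1 holds for $\mathcal F=\mathcal L$ in every compact logic.*

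In a proper fragment those postulates can be too weak, even over two atoms.

**Example 1.** Let the atoms be $p,q$, and let $\mathcal F$ consist of the sentences that do not have exactly three models. This is the affine fragment. Let $K=Cn(\{p\wedge q\})$. Put $K\bullet\alpha=K$ if $\alpha$ is a tautology, and $K\bullet\alpha=Cn(\{\alpha\wedge p\})$ otherwise.

The inclusion $K\bullet\alpha\subseteq(K\bullet\beta)+\alpha$ fails exactly when $\alpha$ is a tautology and $\beta$ is a non-tautology true at $p\bar q$. Two such inputs $\beta$ cover at most three worlds, so C$_2$ holds. Hence so does every instance of the postulates of Theorem 1 whose inputs lie in $\mathcal F$ (see the proof of Corollary 1). But $p$, $\neg q$ and $p\leftrightarrow\neg q$ cover all four worlds. So C$_3$ fails, and $\bullet$ is not a BOB revision operator.

### 3.2 IOB, ZTBOB and TBOB Revision

For the subclasses we need three more schemes. In the first, only the *revised beliefs* have to be covered. It generalises the Consistent Cautious Monotony postulate of Booth and Varzinczak.

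- **CC$_n$** If every $K\bullet\alpha_j$ is consistent and contains $\beta_1\vee\dots\vee\beta_n$, then $K\bullet\alpha_i\subseteq(K\bullet\beta_i)+\alpha_i$ for some $i$ (Cautious Covering)

Say that $\alpha$ *leaves open* $\beta$ if $\neg\beta\notin K\bullet\alpha$. Let $\rightsquigarrow$ be the transitive closure of this relation on inputs.

- **SC$_n$** If $\alpha_j\models\beta_1\vee\dots\vee\beta_n$ and $\beta_j\rightsquigarrow\alpha_j$ for every $j$, then some $\alpha_i$ is stable (Stable Covering)
- **Cg** If $\alpha\rightsquigarrow\beta$, then $K\bullet\alpha\subseteq(K\bullet\beta)+\alpha$ (Congruence)

The last of these is the congruence axiom of Richter (1966).

**Theorem 3.** *Let $\mathcal F$ be a fragment of a compact logic. An operator on $\mathcal F$ is*

1. *an IOB revision operator iff it satisfies the basic postulates, Cautious Covering and Consistency;*
2. *a ZTBOB revision operator iff it satisfies the basic postulates, Cautious Covering and Stable Covering;*
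3. *a TBOB revision operator iff it satisfies the basic postulates, Congruence and Stable Covering.*

### 3.3 The Role of Compactness

One might hope to handle non-compact logics by adding further schemes. To see that this fails, let $\mathcal L$ and $\Omega$ be countable. Call a postulate *Borel* if it is built from statements "$\beta\in K\bullet\alpha$" by negation and countable conjunction. This allows quantification over worlds, sentences and finite sequences of sentences, with arbitrary side conditions on them. All the postulates above are Borel.

**Proposition 1.** *There are a non-compact logic with countably many sentences and worlds, a fragment closed under conjunction, and a belief set $K$, for which no countable set of Borel postulates characterises the BOB revision operators.*

## 4 Finite Axiomatisations

Covering has infinitely many instances, and we now ask when this can be avoided. In this section $\mathcal L$ is propositional over an infinite set of atoms.

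**Definition 3 (Regular Fragment).** A fragment is **regular** if it contains the literals and is closed under logical equivalence, conjunction, permutation of atoms, and substitution of $\top$ or $\bot$ for an atom.

A *postulate of arity $k$* says that all inputs $\alpha_1,\dots,\alpha_k$ meet some condition on $K$, the $\alpha_i$ and the sets $K\bullet\alpha_i$. The condition is arbitrary. For instance, Disjunctive Rationality has arity 3 and C$_n$ has arity $2n$. A set of postulates has *bounded arity* if one $k$ serves for all its members, as is the case for every finite set. A characterisation must be correct for every $K$.

Work on fragments often requires the output to stay in the fragment too. We call an operator *internal* if each $K\bullet\alpha$ has the form $Cn(X)$ with $X\subseteq\mathcal F$. This requirement turns out not to affect the answer.

**Theorem 4.** *For a regular fragment $\mathcal F$, the following are equivalent.*

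1. *$\mathcal F$ contains $p\leftrightarrow q$ and $p\leftrightarrow\neg q$, for distinct atoms $p,q$.*
2. *The basic postulates and C$_3$ characterise the BOB revision operators on $\mathcal F$.*
3. *Some set of postulates of bounded arity characterises them.*
4. *Some set of postulates of bounded arity characterises them among the internal operators.*

Thus four postulates suffice in the Krom (2-CNF) and affine fragments. No finite list suffices in the Horn or dual Horn fragment, since these lack $p\leftrightarrow\neg q$. Nor does one suffice for conjunctions of clauses that are each purely positive or purely negative, since these cannot express $p\leftrightarrow q$.

For the negative direction, we use the missing connective to hide a long cycle of comparisons. This gives, for each $k$, an operator that is not biorder-based but agrees on any $k$ inputs with one that is.

## 5 Non-prioritised Revision

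Booth and Varzinczak turn a BOB revision operator $\bullet$ into a *non-prioritised* (NPR) operator $\circ$ that ignores destabilising inputs. That is, $K\circ\alpha=K\bullet\alpha$ if $\alpha$ is stable, and $K\circ\alpha=K$ otherwise. They also reverse this step. Given $\circ$, define $K\bullet^\circ\alpha$ to be $K\circ\alpha$ if $\alpha\in K\circ\alpha$, and $\mathcal L$ otherwise. The same translation carries our results over.

**Corollary 2.** *An operator $\circ$ on a fragment of a compact logic is a BOB NPR operator iff*

- *it satisfies Tautology and Closure,*
- *every $K\circ\alpha$ is consistent and either contains $\alpha$ or equals $K$, and*
- *$\bullet^\circ$ satisfies Covering.*

*The same holds for ZTBOB and TBOB NPR operators, with the corresponding schemes of Theorem 3 in place of Covering.*

## 6 Related Work

The closest work is that of Booth and Varzinczak (2026), who introduced the four classes for a full propositional language over finitely many atoms. They build on Rott (2014) for interval orders in belief change, and on Aleskerov, Bouyssou, and Monjardet (2007) for choice by biorders. Freund (1993) represented preferential consequence relations satisfying Disjunctive Rationality in possibly infinite Boolean languages. Corollary 1 is close to his theorem, but does not assume cautious monotony.

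Outside full propositional logic, attention has centred on total preorders. Delgrande and Peppas (2015) treated Horn revision by means of an acyclicity scheme. Delgrande, Peppas, and Woltran (2018) extended this to logics with finitely many worlds, and Falakh, Rudolph, and Sauerwald (2021) to Tarskian logics without any compactness assumption. Theorem 2 is a counterpart for biorders. Proposition 1 shows that the two theories part ways over compactness.

Turán and Yaggie (2015) formalised characterisability by postulates, and Yaggie and Turán (2016) showed that the Horn acyclicity scheme has no finite replacement. The idea of a long cycle that a postulate cannot detect comes from their work. Theorem 4 concerns biorders instead, and classifies all regular fragments, in the manner of Schaefer (1978).

In choice theory, revealed-preference conditions for intransitive indifference were studied by Fishburn (1975) and Gensemer (1991), among others. We claim no priority for the finite interval-order case taken by itself. The removal procedure in Lemma 1 follows a familiar pattern, found in the tolerance ranking of Pearl (1990) and the enumeration method of de Clippel and Rozen (2021).

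## 7 Concluding Remarks

We have (i) characterised BOB revision in every fragment of a compact logic, (ii) done the same for its three grounded subclasses and for the non-prioritised versions, (iii) identified the regular fragments in which BOB revision has a finite axiomatisation, and (iv) shown that without compactness there may be no Borel characterisation.

Two questions remain open. Theorem 4 covers only the general BOB class, and the boundary may lie elsewhere for the subclasses. It would also be useful to know where particular description logics fall.

## Appendix: Proofs

BOB revision operators clearly satisfy the basic postulates. For an operator satisfying them, put $f(\alpha)=[\![K\bullet\alpha]\!]\subseteq[\![\alpha]\!]$, and write
$$\alpha\lhd\beta\quad\text{iff}\quad f(\beta)\cap[\![\alpha]\!]\not\subseteq f(\alpha).$$
This is the negation of $K\bullet\alpha\subseteq(K\bullet\beta)+\alpha$. Also, $\alpha$ is stable iff $f(\alpha)\neq\emptyset$, and $\alpha$ leaves open $\beta$ iff $f(\alpha)$ meets $[\![\beta]\!]$. A relation $\preceq$ *represents* $f$ if $f(\alpha)=\mathrm{opt}([\![\alpha]\!],\preceq)$ for all inputs.

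A *table* consists of a finite set $W$, a finite set $X$ of inputs, and sets $f(\alpha)\subseteq[\![\alpha]\!]\subseteq W$ for $\alpha\in X$. In the semantic form just given, Consistency and our four schemes make sense for tables. They are preserved when inputs are deleted.

For finite $E\subseteq\mathcal L$, let $\pi:\Omega\to W_E$ be the quotient map that identifies worlds agreeing on $E$. The *$E$-reduct* of an operator is the table on $W_E$ with inputs $E\cap\mathcal F$ and sets $\pi(f(\alpha))\subseteq\pi([\![\alpha]\!])$.

For $\alpha\in E$, the set $[\![\alpha]\!]$ is a union of fibres of $\pi$. So the reduct leaves unchanged stability, leaving open, and the covering of $[\![\alpha]\!]$ or $f(\alpha)$ by inputs. Moreover, $\alpha\lhd\beta$ in the reduct implies $\alpha\lhd\beta$ for the operator. Hence *each of C$_n$, CC$_n$, SC$_n$, Congruence and Consistency passes to reducts*.

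**Lemma 1.** *A table is represented by*

- *(a) a biorder, if it satisfies Covering;*
- *(b) an interval order, if it satisfies Cautious Covering and Consistency;*
- *(c) a $z$-transitive biorder, if it satisfies Cautious Covering and Stable Covering;*
- *(d) a transitive biorder, if it satisfies Congruence and Stable Covering.*

*Proof.* Inputs without models impose no constraint, so we delete them.

*(a) and (b).* Let $X_0=X$. Given $X_i\ne\emptyset$, let $X_i^+$ be the set of $\beta\in X_i$ such that $\alpha\lhd\beta$ for some $\alpha\in X_i$. We claim that some world $u_i$ satisfies no member of $X_i^+$ and lies in $[\![\alpha]\!]$ for some $\alpha\in X_i$. In case (b) we claim that it can be taken in $f(\alpha)$.

This is clear if $X_i^+$ is empty. Otherwise list its members as $\beta_1,\dots,\beta_n$, and choose $\alpha_j\in X_i$ with $\alpha_j\lhd\beta_j$. If the claim failed, these pairs would violate C$_n$ in case (a) and CC$_n$ in case (b).

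Put $X_{i+1}=\{\alpha\in X_i\mid u_i\notin[\![\alpha]\!]\}$. The $u_i$ are distinct, and the process ends with some $X_m=\emptyset$. Let $r(\alpha)<m$ be the least $i$ with $u_i\in[\![\alpha]\!]$, so that $\alpha\in X_i$ iff $i\le r(\alpha)$. Set $U(u_i)=i$, set $U(u)=m$ for all other worlds, and set
$$L(v)=\min\big(\{r(\beta)\mid v\in f(\beta)\}\cup\{m\}\big).$$
In the resulting biorder, $u_{r(\alpha)}$ is a pivot of $[\![\alpha]\!]$, and $v\in[\![\alpha]\!]$ is optimal iff $L(v)\le r(\alpha)$.

Every $v\in f(\alpha)$ meets this condition. Conversely, suppose $v\in[\![\alpha]\!]$ meets it. Then $v\in f(\beta)$ for some $\beta$ with $i=r(\beta)\le r(\alpha)$. Both $\alpha$ and $\beta$ lie in $X_i$, and $\beta\notin X_i^+$ because $u_i\in[\![\beta]\!]$. So $\alpha\lhd\beta$ fails, and $v\in f(\alpha)$. This proves (a).

In case (b), each $u_i$ lies in some $f(\alpha)$ with $r(\alpha)=i$, so $L(u_i)\le U(u_i)$. All other worlds have $L\le m=U$. Hence the biorder is an interval order.

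*(c) and (d).* We use induction on $|X|$, taking the universal relation when $X=\emptyset$. Let $X\neq\emptyset$. It suffices to find a set $B\subseteq W$ that meets some $[\![\alpha]\!]$, and a biorder $\preceq_B$ on $B$ of the required kind, such that
$$f(\alpha)=\mathrm{opt}([\![\alpha]\!]\cap B,\preceq_B)\quad\text{whenever }[\![\alpha]\!]\cap B\neq\emptyset.$$
Indeed, by induction the remaining inputs are represented on $W\setminus B$. Take the union of the two relations with $B\times(W\setminus B)$. Its up-sets are nested, and it represents the table. If $u\preceq v\preceq w$, then either all three worlds lie in the same part, or $u\in B$ and $w\notin B$. So transitivity and $z$-transitivity are preserved.

*Case 1: some world $z$ satisfies an input but satisfies no stable input.* Take $B=\{z\}$ with the empty relation.

*Case 2: otherwise.* The stable inputs $\beta_1,\dots,\beta_n$ then cover every input, and $n\ge1$. By SC$_n$, for some $j$ there is no destabilising $\alpha$ with $\beta_j\rightsquigarrow\alpha$. Hence there is a non-empty set $Y$ of stable inputs that contains every input left open by one of its members. Choose $Y$ minimal. Stable inputs leave themselves open, so minimality gives $\alpha\rightsquigarrow\beta$ for all $\alpha,\beta\in Y$. Put $B=\bigcup_{\beta\in Y}f(\beta)$. The inputs with a model in $B$ are exactly those in $Y$.

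In case (d), Congruence gives $f(\alpha)=[\![\alpha]\!]\cap B$ for $\alpha\in Y$. Take the universal relation on $B$.

In case (c), apply the construction for (b) to the inputs in $Y$. All the pivots $u_i$ lie in $B$, and so do all the sets $f(\alpha)$ with $\alpha\in Y$. The restriction of that interval order to $B$ is therefore as required. ∎

**Lemma 2.** *Fix one of the four kinds of relation in Lemma 1, and let $\bullet$ satisfy the basic postulates. Suppose every finite $D\subseteq\mathcal L$ is included in a finite $E$ whose reduct is represented by a relation of that kind. Then $f$ is represented by a grounded relation of that kind on $\Omega$. If $\mathcal L$ is countable, this relation is given by real-valued rank functions.*

*Proof.* Let $I$ be the collection of such sets $E$. For each $E\in I$, pull a representing relation back along $\pi$ to a relation $\preceq_E$ on $\Omega$. It is of the same kind and has finitely many up-sets. For inputs $\alpha\in E$ we have
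$$\mathrm{opt}([\![\alpha]\!],\preceq_E)=\pi^{-1}(\pi(f(\alpha))).\tag{1}$$
The sets $\{E\in I\mid D\subseteq E\}$ have the finite intersection property. Fix an ultrafilter on $I$ containing them all; "almost all" refers to it.

Let $S_E(\gamma)$ be the union of the $\preceq_E$-up-sets of the models of $\gamma$. For consistent $\gamma$, it is the up-set of one of these models. Write $\gamma\sqsubseteq\alpha$ if $[\![\alpha]\!]\subseteq S_E(\gamma)$ for almost all $E$, and put
$$S(\gamma)=\bigcup\{[\![\alpha]\!]\mid\alpha\in\mathcal L,\ \gamma\sqsubseteq\alpha\}.$$
We record three facts.

- (i) $[\![\alpha]\!]\subseteq S(\gamma)$ iff $\gamma\sqsubseteq\alpha$. For the forward direction, compactness covers $[\![\alpha]\!]$ by finitely many $[\![\alpha_i]\!]$ with $\gamma\sqsubseteq\alpha_i$. For almost all $E$, these all lie in $S_E(\gamma)$.
- (ii) If $\gamma\models\gamma'$, then $S(\gamma)\subseteq S(\gamma')$.
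- (iii) The sets $S(\gamma)$ are nested, since one of the two inclusions between $S_E(\gamma)$ and $S_E(\gamma')$ holds for almost all $E$.

Define $\preceq$ through its up-sets:
$${\uparrow}v=\bigcap\{S(\gamma)\mid v\in[\![\gamma]\!]\}.$$

*It is a biorder.* Let $u\in{\uparrow}v\setminus{\uparrow}v'$. Then $u\notin S(\gamma')$ for some $\gamma'$ true at $v'$. For each $\gamma$ true at $v$, the set $S(\gamma)$ contains $u$, so it includes $S(\gamma')$ by (iii). Hence ${\uparrow}v'\subseteq{\uparrow}v$.

*It is grounded.* Let $\alpha$ be consistent. The sets $S(\gamma)$ that do not include $[\![\alpha]\!]$ are nested, and each is a union of model sets of sentences. By compactness they do not cover $[\![\alpha]\!]$. Choose $z\in[\![\alpha]\!]$ outside all of them. Any $S(\gamma)$ containing $z$ includes $[\![\alpha]\!]$, and so the same holds for any up-set.

*It represents $f$.* Let $\alpha$ be an input and $v\in[\![\alpha]\!]$. By (i) and (ii), $v$ is optimal in $[\![\alpha]\!]$ iff $\gamma\wedge\alpha\sqsubseteq\alpha$ for every $\gamma$ true at $v$. Fix such a $\gamma$, and let $\alpha,\gamma\in E$. Then $[\![\alpha]\!]\subseteq S_E(\gamma\wedge\alpha)$ iff some model of $\gamma$ is $\preceq_E$-optimal in $[\![\alpha]\!]$. By (1), this holds iff $[\![\gamma]\!]$ meets $f(\alpha)$, that is, iff $\neg\gamma\notin K\bullet\alpha$. So $v$ is optimal iff it falsifies no member of $K\bullet\alpha$, that is, iff $v\in f(\alpha)$.

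*It is of the right kind.* If every $\preceq_E$ is reflexive, then $\gamma\sqsubseteq\gamma$ for all $\gamma$, and so $\preceq$ is reflexive.

We treat transitivity and $z$-transitivity together. Suppose $u\preceq v\preceq w$, with $w$ dissonant in the $z$-transitive case. Let $\gamma$ be true at $u$; we must show $w\in S(\gamma)$. Since $v\in S(\gamma)$, some $\alpha$ true at $v$ has $\gamma\sqsubseteq\alpha$. Since $w\in S(\alpha)$, some $\beta$ true at $w$ has $\alpha\sqsubseteq\beta$. If $w$ is dissonant, some $\delta$ true at $w$ has $w\notin S(\delta)$. In that case we replace $\beta$ by $\beta\wedge\delta$, so that also $\beta\not\sqsubseteq\beta$, by (ii).

For each $E$, choose $x\in[\![\gamma]\!]$ with up-set $S_E(\gamma)$, choose $y\in[\![\alpha]\!]$ with up-set $S_E(\alpha)$, and choose a $\preceq_E$-pivot $z$ of $[\![\beta]\!]$. For almost all $E$ we have $x\preceq_E y\preceq_E z$. If $w$ is dissonant, then $z\not\preceq_E z$ for almost all $E$, because $z\preceq_E z$ would give $[\![\beta]\!]\subseteq S_E(\beta)$. In either case, $x\preceq_E z$ for almost all $E$. As $z$ is a pivot, this gives $\gamma\sqsubseteq\beta$, and so $w\in S(\gamma)$.

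*Real ranks.* We use the standard summation device. Let $\mathcal L=\{\gamma_1,\gamma_2,\dots\}$, and put
$$M_v=\{n\mid{\uparrow}v\subseteq S(\gamma_n)\},\qquad N_u=\{n\mid u\in S(\gamma_n)\}.$$
If $v\preceq u$, then $M_v\subseteq N_u$. Otherwise some $n$ lies in $M_v\setminus N_u$, and (iii) gives $N_u\subsetneq M_v$. So $L(v)=\sum_{n\in M_v}2^{-n}$ and $U(u)=\sum_{n\in N_u}2^{-n}$ induce $\preceq$. ∎

### Proof of Theorem 2

*(Soundness)* Suppose $\alpha_i\lhd\beta_i$ for $i=1,\dots,n$, and choose $v_i\in(f(\beta_i)\cap[\![\alpha_i]\!])\setminus f(\alpha_i)$. Then ${\uparrow}v_i$ includes $[\![\beta_i]\!]$ but not $[\![\alpha_i]\!]$. Let ${\uparrow}v_j$ be the largest of these up-sets. It includes every $[\![\beta_i]\!]$ but not $[\![\alpha_j]\!]$. Hence $\alpha_j\not\models\beta_1\vee\dots\vee\beta_n$.

*(Completeness)* Every reduct satisfies Covering, so Lemmas 1(a) and 2 give the biorder. Tautology gives $\mathrm{opt}(\Omega,\preceq)=[\![K]\!]$. ∎

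### Proof of Corollary 1

By Theorem 2, it suffices to show that Covering is equivalent to the four postulates, given the basic ones.

Assume C$_2$, and hence C$_1$. Taking $\beta_1=\top$ in C$_1$ gives Inclusion. Taking $\beta_1\equiv\alpha_1$ gives Extensionality. Applying C$_1$ to each disjunct gives $f(\alpha\vee\beta)\subseteq f(\alpha)\cup f(\beta)$, and so Disjunctive Overlap. Taking $\alpha_1=\alpha_2=\beta_1\vee\beta_2$ in C$_2$ gives Disjunctive Rationality.

Conversely, assume the four postulates. Let $\alpha\models\beta$ and $\gamma\in K\bullet\alpha$. Then $\alpha\to\gamma$ lies in both $K\bullet\alpha$ and $K\bullet(\beta\wedge\neg\alpha)$. By Disjunctive Overlap and Extensionality it lies in $K\bullet\beta$. This proves C$_1$.

Now let every $\alpha_j$ entail $\beta=\beta_1\vee\dots\vee\beta_n$. Disjunctive Rationality gives $K\bullet\beta\subseteq\bigcup_iK\bullet\beta_i$. Then $K\bullet\beta\subseteq K\bullet\beta_i$ for some $i$, since otherwise a conjunction of $n$ counterexamples would lie in $K\bullet\beta$ and outside the union. By C$_1$,
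$$K\bullet\alpha_i\subseteq(K\bullet\beta)+\alpha_i\subseteq(K\bullet\beta_i)+\alpha_i.\qquad∎$$

### Proof of Theorem 3

*(Soundness)* In a grounded interval order every pivot is optimal, which gives Consistency. For the two covering schemes, let $\preceq$ be grounded and $z$-transitive. This includes all three classes.

For Cautious Covering, suppose its hypothesis holds and $\alpha_i\lhd\beta_i$ for all $i$. Choose $v_j$ as in the soundness proof of Theorem 2, so that ${\uparrow}v_j$ includes $f(\alpha_j)$ but not $[\![\alpha_j]\!]$. Let $z$ be a pivot of $[\![\alpha_j]\!]$. Then $v_j\not\preceq z$, so $z\notin f(\alpha_j)$, and so $z$ is dissonant. Any $w\in f(\alpha_j)$ now gives $v_j\preceq w\preceq z$, contradicting $z$-transitivity.

For Stable Covering, suppose that $\beta_i\rightsquigarrow\alpha_i$ and $f(\alpha_i)=\emptyset$ for all $i$. Fix $i$, and take inputs $\beta_i=\gamma_0,\dots,\gamma_k=\alpha_i$ and worlds $x_l\in f(\gamma_l)\cap[\![\gamma_{l+1}]\!]$ for $0\le l<k$. Then
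$$x_{k-1}\preceq\dots\preceq x_1\preceq x_0.$$
A pivot $z$ of $[\![\alpha_i]\!]$ is dissonant, since $f(\alpha_i)=\emptyset$. If $x_0\preceq z$, repeated use of $z$-transitivity would give $x_{k-1}\preceq z$, and so $x_{k-1}\in f(\alpha_i)$. Hence ${\uparrow}x_0$ includes $[\![\beta_i]\!]$ but not $[\![\alpha_i]\!]$. The largest of these $n$ up-sets shows that some $\alpha_j$ does not entail $\beta_1\vee\dots\vee\beta_n$.

For Congruence, let $\preceq$ be transitive and $\alpha\rightsquigarrow\beta$. Choose $x_0,\dots,x_{k-1}$ in the same way along a chain from $\alpha$ to $\beta$. Any $v\in f(\beta)\cap[\![\alpha]\!]$ satisfies $v\preceq x_{k-1}\preceq\dots\preceq x_0$, where $x_0\in f(\alpha)$. So $v\in f(\alpha)$.

*(Completeness)* Apply part (b), (c) or (d) of Lemma 1 to the reducts, and then Lemma 2 and Tautology. ∎

### Proof of Proposition 1

We use the fact that the non-empty trees on $\mathbb N$ with an infinite branch do not form a Borel set (Kechris 1995, Theorem 27.1).

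Let $\Omega$ consist of a world $o$ and of worlds $s,s',s''$ for each finite sequence $s$ of natural numbers. Write $\varepsilon$ for the empty sequence. The inputs define $\Omega$, $\emptyset$, the singletons, and the sets
$$\{s',s\},\qquad\{s'',s\},\qquad\{s'\}\cup\{sn\mid n\in\mathbb N\},\qquad\{s'',\varepsilon\}.$$
This family is closed under intersection. Let $\mathcal L$ consist of Boolean combinations of names for these sets, and let $K$ be the theory of $o$.

Given a non-empty tree $T$, call $o$, every $s'$, and every $s''$ with $s\notin T$ *live*. Let $f_T$ select $\{o\}$ from $\Omega$. From the singletons and the sets $\{s',s\}$ and $\{s'',s\}$, let it select the live members. From the remaining sets let it select nothing. Taking theories gives an operator $\bullet_T$. Each of its outputs depends on whether at most one sequence is in $T$. So the trees $T$ for which $\bullet_T$ satisfies a countable set of Borel postulates form a Borel set. It therefore suffices to show that $\bullet_T$ is a BOB revision operator iff $T$ has an infinite branch.

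Suppose a biorder represents $f_T$. For each $s$ we have $s'\preceq s'$ and $s'\preceq s$, and so $s'\not\preceq sn$ for some $n$. Down-sets are nested, so the down-set of $sn$ is included in that of $s$. Starting from $\varepsilon$, we obtain an infinite path of sequences whose down-sets are included in that of $\varepsilon$. If some $s$ on this path were outside $T$, we would have $s''\preceq s''$ and $s''\preceq s$, hence $s''\preceq\varepsilon$. Then $s''$ would be selected from $\{s'',\varepsilon\}$, which it is not. So the path is a branch of $T$.

Conversely, fix an infinite branch of $T$. Put $U(s)=-|s|$ on the branch and $U(s)=1/|s|$ off it. Put $U(s')=U(s'')=2$ and $L(o)=U(o)=-\infty$. Give each live $s'$ or $s''$ the lower rank $U(s)$, and each non-live world the lower rank $3$. Every $s$ has a child of smaller upper rank, and $U(\varepsilon)<U(s)$ for $s\notin T$. So these ranks represent $f_T$. ∎

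### Proof of Theorem 4

For a finite set $P$ of atoms, call $A\subseteq\{0,1\}^P$ *definable* if it is the set of models of an input over $P$. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

*($1\Rightarrow2$)* Soundness follows from Theorem 2. Let $\bullet$ satisfy the basic postulates and C$_3$, and let $D\subseteq\mathcal L$ be finite, with atoms $P$. Let $E\supseteq D$ be a finite set of sentences over $P$ that represents every equivalence class. By C$_1$, the $E$-reduct is a function $g$ on the definable subsets of $\{0,1\}^P$. It satisfies C$_3$. By Lemma 2, it suffices to represent $g$ by a biorder.

Every set $\{v,u\}$ is definable: fix by literals the atoms on which $v$ and $u$ agree, and link the others by equivalences between literals. Put $v\preceq u$ iff $v\in g(\{v,u\})$.

Suppose $v\preceq u$ and $v'\preceq u'$, but $v\not\preceq u'$ and $v'\not\preceq u$. Then $\{v,u'\}\lhd\{v,u\}$ and $\{v',u\}\lhd\{v',u'\}$, which violates C$_2$. So $\preceq$ is a biorder. By C$_1$, $g(A)\subseteq\mathrm{opt}(A,\preceq)$ for every definable $A$.

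Conversely, let $v\in\mathrm{opt}(A,\preceq)$. We show $v\in g(A)$ by induction on $|A|$. For $|A|\le2$ this is the definition of $\preceq$. Otherwise take distinct $x,y\in A\setminus\{v\}$. After swapping them if necessary, some literal $\ell$ is true at $v$ and $y$ but false at $x$. Some literal $\ell'$ is true at $v$ but false at $y$. The definable sets
$$B_1=A\cap[\![\ell]\!],\qquad B_2=A\cap[\![\ell']\!],\qquad B_3=A\cap[\![\ell\leftrightarrow\ell']\!]$$
cover $A$ and contain $v$. They omit $x$, $y$ and $y$ respectively. By induction, $v$ lies in each $g(B_i)$. By C$_3$, some $g(B_i)$ is included in $g(A)$. So $v\in g(A)$.

*($4\Rightarrow1$)* Suppose 1 fails, and let $k\ge1$. We construct a belief set $K$ and an internal operator that is not BOB, but agrees on any $k$ inputs with an internal BOB revision operator for $K$. Such an operator satisfies every postulate of arity $k$ that is sound for internal BOB revision, so 4 fails.

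*Step 1: the missing connective.* Some pair of opposite corners of $\{0,1\}^2$ is not definable. The least definable set including this pair therefore contains a third corner. Write the fourth corner as $(s,t)$. Then every definable set containing $(1-s,t)$ and $(s,1-t)$ contains $(1-s,1-t)$.

Let $m=2k+1$. Take distinct atoms $a_i,b_i$ for $i\in\mathbb Z_m$, and let $W$ be the set of their valuations. Let $c\in W$ give every $a_i$ the value $s$ and every $b_j$ the value $t$. Obtain $v_i$ from $c$ by flipping $a_i$, obtain $u_j$ by flipping $b_j$, and obtain $w_{ij}$ by flipping both. Substituting their values in $c$ for the atoms other than $a_i,b_j$, and using regularity, we get:
$$\text{if }A\subseteq W\text{ is definable and }v_i,u_j\in A,\text{ then }w_{ij}\in A.\tag{2}$$

*Step 2: a choice function that violates Covering.* Let
$$H=\{c\}\cup\{v_i,u_i,w_{ii},w_{i,i+1}\mid i\in\mathbb Z_m\},$$
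and fix a linear order on the non-empty set $W\setminus H$. For definable $A$, put
$$g(A)=\begin{cases}\{\text{the first element of }A\setminus H\}&\text{if }A\not\subseteq H,\\ A\cap\big(\{c\}\cup\{v_i\mid u_{i+1}\notin A\}\big)&\text{if }A\subseteq H.\end{cases}$$
The following sets are defined by conjunctions of literals:
$$A_i=\{c,v_i,u_{i+1},w_{i,i+1}\},\qquad B_i=\{c,v_i,u_i,w_{ii}\},\qquad B_i'=\{v_i,w_{i,i+1}\}.$$
The world $v_i$ lies in $g(B_i)$ and in $g(B_i')$, but not in $g(A_i)$. So $A_i\lhd B_i$ and $A_i\lhd B_i'$. The sets $B_i,B_i'$ together cover $H$, which includes every $A_i$. Hence $g$ violates C$_{2m}$.

*Step 3: any $k$ values of $g$ come from a biorder.* Say that a definable set $A$ *tests* $i$ if $A\subseteq H$, $v_i\in A$, and $A$ contains some $u_j$. In that case (2) gives $j\in\{i,i+1\}$ for every $u_j\in A$. So a set tests at most two indices. Given $k$ definable sets, choose an index $i_0$ that none of them tests.

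Let $d(i)\in\{0,\dots,m-1\}$ be the residue of $i_0-i$. Then $d(i+1)<d(i)$ for all $i\neq i_0$. On $H$, put
$$L(c)=0,\qquad L(v_i)=d(i),\qquad U(u_j)=d(j).$$
Let all other upper ranks on $H$ be $m$, and all other lower ranks on $H$ be $m+1$. On $W\setminus H$, let $L=U$ take distinct negative values that increase along the fixed order. Call the resulting biorder $\preceq_0$, and put $g'(A)=\mathrm{opt}(A,\preceq_0)$.

If $A\not\subseteq H$, then $g'(A)=g(A)$. If $A\subseteq H$, then
$$g'(A)=A\cap\big(\{c\}\cup\{v_i\mid d(i)\le d(j)\text{ for all }u_j\in A\}\big).$$
Let $A\subseteq H$ be one of the $k$ given sets, and let $v_i\in A$. If $A$ contains no $u_j$, then $v_i$ lies in both $g(A)$ and $g'(A)$. Otherwise $i\neq i_0$, and only $u_i$ and $u_{i+1}$ can occur in $A$. Then $v_i\in g'(A)$ iff $u_{i+1}\notin A$. So $g'$ agrees with $g$ on the given sets.

Each of $g(A)$ and $g'(A)$ is the intersection of $A$ with the models of a conjunction of literals. This is clear when $A\not\subseteq H$. Within $H$, a set $\{c\}\cup\{v_i\mid i\in J\}$ is obtained by fixing every $b_j$, and every $a_i$ with $i\notin J$, at its value in $c$.

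*Step 4: the remaining atoms.* Well-order the other atoms, and order their valuations $\tau$ lexicographically. Write worlds as pairs $(\tau,x)$ with $x\in W$. For a consistent input $\alpha$, let $\tau_\alpha$ be the least $\tau$ that extends to a model of $\alpha$. It exists because $\alpha$ has finitely many atoms. By regularity, the set $A_\alpha=\{x\mid(\tau_\alpha,x)\in[\![\alpha]\!]\}$ is definable.

Let $K\bullet\alpha$ be the theory of $\{\tau_\alpha\}\times g(A_\alpha)$, and let it be $\mathcal L$ when $\alpha$ is inconsistent. Define $\bullet'$ from $g'$ in the same way. By Step 3, each selected set is exactly the set of models of $\alpha$ together with some literals. So both operators are internal. They have the same consistent output at $\top$, which we take as $K$.

Put $(\tau,x)\preceq(\tau',x')$ iff $\tau<\tau'$, or $\tau=\tau'$ and $x\preceq_0x'$. This relation has nested up-sets and represents $\bullet'$. Given any $k$ inputs, apply Step 3 to the sets $A_\alpha$ of the consistent ones. This yields an internal BOB revision operator $\bullet'$ that agrees with $\bullet$ on those inputs.

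Finally, the conjunctions of literals in Step 2 all have the same $\tau_\alpha$. So $\bullet$ violates C$_{2m}$, and by Theorem 2 it is not a BOB revision operator. ∎

### Proof of Corollary 2

Suppose $\circ$ is generated by a BOB revision operator $\bullet$. The first two conditions are immediate. If $\alpha\in K$, then C$_1$ with $\beta_1=\top$ gives $\emptyset\ne[\![K]\!]\subseteq f(\alpha)$. So a destabilising input $\alpha$ is not in $K=K\circ\alpha$. Hence $\bullet^\circ=\bullet$, and Theorems 2 and 3 give the schemes.

Conversely, the first two conditions imply that $\bullet^\circ$ satisfies the basic postulates and generates $\circ$. By Theorems 2 and 3, $\bullet^\circ$ belongs to the required class. ∎
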